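# Undirected Postman Problems with Zigzagging Option: When the Blossom Model Is Exact

Claude

*Autonomous unpublished manuscript*

**Abstract**

Irnich (2008) proved the validity of a model with generalized blossom inequalities for the undirected Chinese postman problem with zigzagging option and conjectured that its LP-relaxation is integral. We prove this conjecture and determine how far it extends to the rural problem, under the usual assumption that every node is incident with a required edge. For a given graph and a given set of required edges, the model with connectivity constraints is valid for all service types and costs if and only if three graph-theoretic conditions hold. In that case its LP-relaxation is the convex hull of the postman tours. The conditions can be tested in polynomial time and allow arbitrarily many components. We also characterize, in the same setting, when the model with integer traversal variables is valid, and we list all facets in the Chinese case.

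*Key words:* postman problems, zigzagging, polyhedral theory, T-joins, excluded minors

## 1 Introduction

In a postman problem with zigzagging option, the edges of a connected undirected graph $G=(V,E)$ belong to four classes. Edges in $E^0$ need no service, edges in $E^1$ need one service traversal, and edges in $E^2$ need two. An edge in $E^3$ is serviced either by two traversals or by one zigzag traversal. Further traversals, called *deadheadings*, are allowed, and a cheapest closed walk providing all services is sought. If the *required edges* $R=E\setminus E^0$ form a connected subgraph, this is the Chinese problem (UCPPZ). Otherwise it is the rural problem (URPPZ).

The main theorem of Irnich (2008) states that a mixed-integer model with *generalized blossom inequalities* is valid for the UCPPZ. He conjectures that its LP-relaxation is integral and leaves dimension and facets open. For the URPPZ, he assumes that every node is incident with a required edge and adds connectivity constraints. We keep this assumption.

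The paper makes three contributions.

First, we replace the hypothesis that $R$ is connected by a necessary and sufficient one, and we strengthen validity to integrality. For given $(G,R)$, the model is valid for all service types and costs exactly when conditions (C1)–(C3) of Section 2 hold. Its LP-relaxation then equals the convex hull of the tours (Theorem 1).

Second, we characterize the pairs $(G,R)$ for which the model with integer traversal variables is valid for all service types and costs (Theorem 2). This includes all pairs with two components, but not all with three. The statement in Section 5 of Irnich (2008), that connectivity constraints yield a model for the URPPZ, therefore needs a restriction.

Third, for the UCPPZ we obtain the conjectured integrality, the dimension, and all facets (Corollary 1).

The closest earlier results concern two extreme cases, and we use both. Edmonds and Johnson (1973) describe the T-join polyhedron, which corresponds to a single component. Fonlupt and Naddef (1992) characterize the graphs whose graphical traveling salesman polyhedron is given by cut constraints, which corresponds to components shrunk to single nodes. Conforti *et al.* (2016) give a shorter proof of the latter result.

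The Chinese case follows quickly from the theorem of Edmonds and Johnson and the standard treatment of negative weights (Schrijver, 2003, Chapter 29). Indeed, after a change of variables, the generalized blossom inequalities are a variant of the cocircuit inequalities of Barahona and Grötschel (1986), which Ghiani and Laporte (2000) used for the rural postman problem. Our main new argument concerns the range between the two extremes, where parity and connectivity interact. Facets of rural postman polyhedra have been studied by Corberán and Sanchis (1994), Theis (2005), and Corberán *et al.* (2024), among others. We know of no earlier characterization of when the basic inequalities suffice.

Section 2 states the model and the conditions, and Section 3 eliminates the zigzag variables. Section 4 shows that the conditions are necessary. Section 5 treats components arranged in a tree and is the core of the proof. The two theorems follow in Section 6 and their consequences in Section 7. Section 8 concludes.

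## 2 The Model and its Polyhedra

Graphs have no loops but may have parallel edges, and two parallel edges form a cycle. We write $\delta(S)$ for the cut of $S\subseteq V$, $\chi^J$ for the incidence vector of $J\subseteq E$, and $x(J)=\sum_{e\in J}x_e$.

Throughout, $R\neq\varnothing$, and $V$ is partitioned into *parts* in one of two ways.

* If $R$ forms a connected subgraph, the only part is $V$.
* Otherwise, we assume that every node is incident with $R$, and the parts are the components of $(V,R)$.

If preprocessing is used to meet this assumption, all statements refer to the preprocessed graph.

A *service assignment* is a partition of $R$ into $E^1,E^2,E^3$. Let $d_e=0,1,2,1$ for $e\in E^0,E^1,E^2,E^3$, respectively, and let $d(S)=\sum_{e\in\delta(S)}d_e$. The costs $c^0_e,c^1_e,c^2_e,c^3_e\in\mathbb Q_+$ refer to deadheading, servicing the first side, servicing the second side, and zigzagging. The variable $x_e$ counts the traversals of $e$. For $e\in E^3$, the value $y_e=1$ means that the sides are serviced separately. We put $y_e=0$ for $e\notin E^3$. Irnich's model is

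$$
\begin{aligned}
\min\ & {c^0}^\top x+\sum_{e\in E^3}(c^1_e+c^2_e-c^0_e-c^3_e)y_e+\text{const} &&&& \text{(1a)}\\
\text{s.t. }& x(\delta(S))-2y(F)\ge d(S)-|F|+1 && S\subseteq V,\ F\subseteq\delta(S)\cap E^3,\ d(S)+|F|\text{ odd} && \text{(1b)}\\
& x\ge d+y &&&& \text{(1c)}\\
& x(\delta(S))\ge2 && \varnothing\ne S\subsetneq V\text{ a union of parts} && \text{(1d)}\\
& y\in\{0,1\}^{E^3}. &&&& \text{(1e)}
\end{aligned}
$$

The *all-integer model* requires in addition that $x$ is integer.

A *tour* is an integer pair $(x,y)$ that satisfies (1c)–(1e) and gives every node even degree. In the Chinese case this permits detached closed deadheading walks, which can be dropped without increasing the cost. A model is *valid* for an instance if its optimal value is the least cost of a tour.

Let $P^{LP}$ be the polyhedron of the LP-relaxation of (1), $P^I$ the convex hull of its integer points, and $P^{tour}$ the convex hull of the tours. In terms of the deadheadings $z=x-d-y\ge0$, inequality (1b) reads

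$$
z(\delta(S))+y(\delta(S)\setminus F)+\sum_{e\in F}(1-y_e)\ge1. \tag{2}
$$

If the left-hand side vanished at a tour, then $x(\delta(S))=d(S)+|F|$ would be odd. Hence $P^{tour}\subseteq P^I\subseteq P^{LP}$.

A *network* $N$ is a connected graph with a partition of its nodes into parts that induce connected subgraphs. Thus $(G,R)$ defines a network. For two adjacent parts, the set of all edges between them is a *link*. The *component graph* $H$ is the simple graph with one node for each part and one edge for each link. Our conditions are the following.

* **(C1)** If two links at a part $U$ lie on a common cycle of $H$, then all edges of these two links have the same end in $U$.
* **(C2)** Every cycle of $G$ with four or more edges in a link is contained in that link.
* **(C3)** $H$ has no prism, pyramid, or $\Theta$ minor.

The *prism* consists of two triangles joined by a perfect matching. The *pyramid* consists of a triangle whose nodes are joined to a further node by three internally disjoint paths of length two. The graph $\Theta$ consists of two nodes joined by three internally disjoint paths of length three.

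For example, the conditions hold if $H$ is a tree and each link has at most three edges or has a node common to all its edges. The number of parts and their internal structure are then arbitrary.

**Example.** Let $G$ be a hexagon whose edges belong alternately to $E^2$ and $E^0$, and let every traversal cost 1. There are three parts, (C1) fails, and there is no inequality (1b). One deadheading on each edge of $E^0$ gives an integer solution of cost 9. In a tour, all six values $x_e$ have the same parity. The cost is at least 12 if they are odd and at least 10 if they are even. So neither model is valid.

## 3 T-joins and the Elimination of the Zigzag Variables

A *$T$-join* is an edge set whose set of odd-degree nodes is $T$. A connected graph has a $T$-join whenever $|T|$ is even. An edge set is *Eulerian* if all its degrees are even; it need not be connected.

For a network $N$, call $T\subseteq V$ *admissible* if it meets every part in an even number of nodes. A *$T$-extension* is a vector $z\in\mathbb Z_+^E$ whose set of odd-degree nodes is $T$ and whose support connects all parts. Let $Q(N,T)$ be the convex hull of the $T$-extensions. Let $L(N,T)$ be the set of all $z\ge0$ with

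$$
z(\delta(S))\ge1\quad\text{if }|S\cap T|\text{ is odd},\qquad z(\delta(S))\ge2\quad\text{if }\varnothing\ne S\subsetneq V\text{ is a union of parts}.
$$

For admissible $T$ we have $Q(N,T)\subseteq L(N,T)$. We call $N$ *exact* if equality holds for every admissible $T$. We call $N$ *integer-exact* if $L(N,T)\cap\mathbb Z^E\subseteq Q(N,T)$ for every admissible $T$.

Adding 2 to an entry of an extension, or subtracting 2 from an entry of value at least 3, gives another extension. Hence $Q(N,T)$ is a rational polyhedron with recession cone $\mathbb R^E_+$. Likewise, $P^{tour}$ is a rational polyhedron whose recession cone consists of the vectors $(r,0)$ with $r\ge0$.

We use two known theorems.

**(EJ)** (Edmonds and Johnson, 1973.) *Let $G$ be connected and $|T|$ even. A vector $z\ge0$ satisfies $z(\delta(S))\ge1$ for all $S$ with $|S\cap T|$ odd if and only if it dominates a convex combination of incidence vectors of $T$-joins.*

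**(FN)** (Fonlupt and Naddef, 1992; see Conforti *et al.*, 2016, Theorem 6.) *For a connected graph, the convex hull of the connected spanning multi-subgraphs with even degrees is described by $z\ge0$ and $z(\delta(S))\ge2$, $\varnothing\ne S\subsetneq V$, if and only if the graph has no prism, pyramid, or $\Theta$ minor.*

By (EJ), a network with one part is exact. By (FN), a network whose parts are single nodes is exact if and only if (C3) holds. Parallel edges do not matter here: for nonnegative costs, only a cheapest edge of each parallel class is needed in either polyhedron.

**Proposition 1** *Let $N$ be the network of $(G,R)$.*

*(i) If $N$ is exact, then $P^{LP}=P^{tour}$ for every service assignment. If $N$ is integer-exact, then $P^I=P^{tour}$ for every service assignment.*

*(ii) If $N$ is not exact, then model (1) is invalid for some service assignment and costs, and $P^{LP}\neq P^{tour}$ for the assignment $E^3=R$. If $N$ is not integer-exact, then the all-integer model is invalid for some service assignment and costs.*

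**Proof:** For $Y\subseteq E^3$, let $T_Y$ be the set of odd-degree nodes of $E^1\cup(E^3\setminus Y)$. It is admissible, and

$$|S\cap T_Y|\equiv d(S)+|Y\cap\delta(S)|\pmod 2 .$$

(i) Use the coordinates $(z,y)$ and take $(z,y)\in P^{LP}$. It suffices to find, for every objective $c^\top z+\gamma^\top y$ with $c\ge0$, a tour that costs no more than $(z,y)$.

Let $Y=\{e\in E^3:\gamma_e<0\}$. Put $u_e=1-y_e$ for $e\in Y$ and $u_e=y_e$ otherwise, and let $w=z+u$. Inequality (2) with $F=Y\cap\delta(S)$, together with (1d), gives $w\in L(N,T_Y)$. If $(z,y)$ is integer, so is $w$. In both cases of the statement, therefore, $w\in Q(N,T_Y)$.

Put $c'_e=\min\{c_e,|\gamma_e|\}$ on $E^3$ and $c'_e=c_e$ elsewhere. There is a $T_Y$-extension $w^*$ with

$$
c^\top z+\gamma^\top y=\gamma(Y)+c^\top z+\sum_{e\in E^3}|\gamma_e|u_e\ \ge\ \gamma(Y)+c'^\top w\ \ge\ \gamma(Y)+c'^\top w^* .
$$

Edges of $E^3$ lie inside parts, so we may assume $w^*_e\le1$ on $E^3$. If $e\in E^3$ and $|\gamma_e|<c_e$, set $(z^*_e,u^*_e)=(0,w^*_e)$. For every other edge set $(z^*_e,u^*_e)=(w^*_e,0)$. Recover $y^*$ from $u^*$ by complementing on $Y$. Then $d+y^*+z^*\equiv d+\chi^Y+w^*\pmod 2$, so all degrees are even. We obtain a tour of cost $\gamma(Y)+c'^\top w^*$.

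(ii) By (EJ), $N$ has several parts, so the parts are the components of $(V,R)$. Let $T$ be admissible with $L(N,T)\ne Q(N,T)$, and choose a $T$-join $J\subseteq R$.

For $E^1=J$ and $E^2=R\setminus J$, the polyhedra $P^{LP}$ and $P^{tour}$ are $d+L(N,T)$ and $d+Q(N,T)$. Any point outside $Q(N,T)$ is separated from it by a nonnegative rational cost vector, which we take as $c^0$. This proves both statements on validity.

For $E^3=R$, let $Y=R\setminus J$, so that $T_Y=T$. On the face $y=\chi^Y$, inequality (2) is trivial unless $F=Y\cap\delta(S)$. This face is thus a copy of $L(N,T)$ in $P^{LP}$ and a copy of $Q(N,T)$ in $P^{tour}$. $\diamond$

## 4 Three Obstructions

To *contract* an edge of a network, identify its ends, delete loops, and merge the parts of the two ends if they differ. The result is a network.

**Proposition 2** *Contraction preserves exactness and integer-exactness.*

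**Proof:** Let $N'$ arise by contracting $uv$ to a node $w$, and let $T'$ be admissible for $N'$. There is an admissible $T$ for $N$ that agrees with $T'$ on the other nodes and has $|T\cap\{u,v\}|$ odd exactly when $w\in T'$. To obtain it, choose the membership of $u$ and $v$ so that their parts contain an even number of nodes of $T$.

Extend $z'\in L(N',T')$ to $z$ by the value 2 on the edges between $u$ and $v$. Constraints whose cut separates $u$ from $v$ then hold, and the others are constraints of $L(N',T')$. Hence $z\in L(N,T)$, and $z$ is integer if $z'$ is. Every $T$-extension restricts to a $T'$-extension. So $z\in Q(N,T)$ implies $z'\in Q(N',T')$. $\diamond$

The first obstruction below is the smallest case of the K-C inequalities of Corberán and Sanchis (1994).

**Proposition 3** *An exact network satisfies (C1)–(C3). An integer-exact network satisfies (C1), and its component graph has no $\Theta$ minor.*

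**Proof:** We repeatedly use that a convex combination of extensions can only involve extensions within its own support.

*Failure of (C1).* There is a cycle $U_0,U_1,\dots,U_k$ of $H$, with $k\ge2$, and there are distinct nodes $a,a'\in U_0$ adjacent to $U_1$ and $U_k$, respectively. Divide $U_0$ into two connected sets containing $a$ and $a'$, and contract each of them. Contract $U_1$ to a node $b$ and $U_2\cup\dots\cup U_k$ to a node $c$. Contract the remaining parts, one at a time, into adjacent nodes among these four.

The parts are now $\{a,a'\}$, $\{b\}$, and $\{c\}$. For $T=\varnothing$, the incidence vector of the path $a,b,c,a'$ lies in $L$ and has sum 3. An extension supported on this path has even entries, at least two of them positive, so its sum is at least 4. By Proposition 2, $N$ is not integer-exact.

*Failure of (C2).* We may assume (C1). Let a cycle $C$ have $k\ge4$ edges in the link $D$ between $U$ and $U'$, and let $g\in C\setminus D$. If $D$ lay on a cycle of $H$, its edges would all be parallel by (C1), which is impossible. So $D$ is a bridge of $H$ and a cut of $G$.

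Each path of $C\setminus D$ has both ends in $U$ or both in $U'$. Contract all edges of $C\setminus D$ except $g$. All nodes of $C$ now lie in the two parts joined by $D$. As long as another part exists, contract an edge leaving it. This identifies no two nodes of $C$.

We reach a network with two parts and a cycle consisting of $k$ link edges and the edge $g=st$ inside a part. Let $T=\{s,t\}$, and let $z$ be $\frac12$ on the cycle and 0 elsewhere. Every cut separating $s$ from $t$ contains two edges of the cycle, and $z(D)=k/2\ge2$. Hence $z\in L$.

An extension $w$ supported on the cycle is either odd on all $k$ link edges, or odd on $g$ with $w(D)\ge2$. In both cases

$$w(D)+(k-2)w_g\ge k .$$

At $z$ the left-hand side equals $k-1$. So $N$ is not exact.

*Failure of (C3).* Contract every part to a node and apply (FN). This shows that $N$ is not exact.

If $H$ has a $\Theta$ minor, contract further until $\Theta$ is a spanning subgraph. Its incidence vector lies in $L$ and has sum 9. An extension supported on $\Theta$ has constant parity on each of the three paths, and at least one path is even. An odd path contributes at least 3 to the sum. An even path has at most one zero entry and contributes at least 4. The sum is thus at least 10, and $N$ is not integer-exact. $\diamond$

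## 5 Components Arranged in a Tree

If $H$ is a tree, every link is a cut with two connected shores. For admissible $T$, a $T$-join meets each link in an even number of edges, possibly zero. A join that misses a link can be repaired by adding two copies of a link edge. However, the slack needed for this repair may have been used up by joins that cross the link four or more times. We remove this imbalance by exchanging edges between joins. The difficulty is to do so for all links simultaneously.

Four-element intersections of cycles and minimal cuts are related to $K_4$ minors (Oxley, 1984). We need a statement about a prescribed cut.

**Proposition 4** *Let $G$ be simple and 3-connected. Let $V$ be partitioned into connected sets $A$ and $B$ with $|A|,|B|\ge2$, and suppose that $D=\delta(A)$ has at least four edges. Then some cycle has four edges in $D$.*

**Proof:** Suppose not. A *split* of a shore is a partition into two connected sets, each incident with at least two edges of $D$. We first note:

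$(*)$ For $u\in A$, every component of $G[A]-u$ is incident with at least two edges of $D$. The same holds for $B$.

Otherwise, $u$ and at most one node of $B$ would separate that component from the rest of $B$.

*Step 1: $A$ has a split.* Take a spanning tree of $G[A]$ and suppose that none of its edges defines a split. Each tree edge then has a side incident with at most one edge of $D$. Direct the edge away from that side, and let $u$ be a node without outgoing edge. Every branch of the tree at $u$ is incident with at most one edge of $D$.

A component of $G[A]-u$ is a union of such branches. Collect its branches one at a time, keeping the union connected. By $(*)$ we reach a set incident with exactly two edges of $D$. Its complement in $A$ is connected through $u$, so we have a split.

*Step 2: For each split $(A_1,A_2)$ of $A$, some $v\in B$ lies on all $A_1$–$A_2$ paths with nonempty interior contained in $B$.* Otherwise, Menger's theorem gives two such paths with disjoint interiors. Joining their ends within $A_1$ and within $A_2$ gives a cycle with four edges in $D$. The symmetric statement holds for splits of $B$.

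*Step 3.* Fix $(A_1,A_2)$ and $v$, and let $X$ be a component of $G[B]-v$. By Step 2, we may assume that $X$ has no neighbor in $A_2$. The set $B\setminus X$ is connected and is incident with all edges of $D$ at $A_2$. By $(*)$, $(X,B\setminus X)$ is a split of $B$. Let $u\in A$ be the node that Step 2 gives for this split.

Every path from $X$ to $B\setminus X$ contains $u$ or $v$. If $B\setminus X\ne\{v\}$, then $\{u,v\}$ is a node cut. If $B\setminus X=\{v\}$, then $v$ has a neighbor $a\in A\setminus\{u\}$, because $G$ is simple. A path from $X$ to $a$ avoiding $u$ and $v$, followed by the edge $av$, would contradict the choice of $u$. So $\{u,v\}$ is again a node cut. This contradicts 3-connectivity. $\diamond$

The next proposition shows that one parity per link can be adjusted independently.

**Proposition 5** *Let $N$ be a network whose component graph is a tree and in which no cycle has more than two edges in any link. Let $K\subseteq E$ be Eulerian, and call a link $D$ heavy if $|K\cap D|\ge4$. For each heavy link $D$ there are a set $X_D\subseteq K\cap D$ of even cardinality and an Eulerian set $Z_D\subseteq K$ such that, for all heavy links $D$ and $D'$,*

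$$|Z_D\cap X_{D'}|\text{ is odd}\iff D=D'. \tag{3}$$

**Proof:** An Eulerian set meets every link in an even number of edges. Therefore the conclusion is unaffected if $Z_D$ is replaced by $K\setminus Z_D$, or $X_D$ by $(K\cap D)\setminus X_D$. In particular, whenever the sets exist, *they can all be chosen to avoid any one prescribed edge*.

We use induction on $|E|$. For $|E|\le3$ there is no heavy link. In each subgraph below, the parts are the nonempty intersections of the parts of $N$ with its node set.

*Case 1: $G$ has a cut node $w$.* Write $G$ as the union of two connected graphs with fewer edges that share only $w$. Both are networks satisfying the hypotheses. Each link lies in one of them, because one of its two parts avoids $w$. The restrictions of $K$ are Eulerian, since no graph has exactly one odd node. Apply induction to both and combine the sets.

*Case 2: $G$ has no cut node, but $E$ has a partition into $E_1,E_2$ with $|E_1|,|E_2|\ge2$ such that the subgraphs $G_1,G_2$ they form share exactly two nodes $u,v$.* Both $G_i$ are connected.

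The nodes $u$ and $v$ lie in the same part or in adjacent parts. Indeed, a part strictly between theirs in $H$ would meet every $u$–$v$ path. It would then meet both $G_1-u-v$ and $G_2-u-v$, although it is connected and avoids $u$ and $v$. If $u$ and $v$ lie in different parts, let $D^*$ be the link between these parts. Every other link has a part avoiding $u$ and $v$, and so lies within $E_1$ or within $E_2$.

Let $G_i^+$ be $G_i$ with a new edge $g=uv$. It has fewer edges than $G$. Its parts are connected, because $g$ can replace any $u$–$v$ subpath through the other side. Its component graph is a subtree of $H$. Its links are the links other than $D^*$ that lie in $E_i$, together with $(D^*\cap E_i)\cup\{g\}$ if $D^*$ exists.

In a cycle of $G_i^+$, replacing $g$ by a $u$–$v$ path of the other side does not decrease the number of edges in any link. So $G_i^+$ satisfies the hypotheses.

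Put $K_i=K\cap E_i$. Either both $K_i$ have odd nodes $u$ and $v$, or both are Eulerian.

In the first situation, apply induction to $K_i\cup\{g\}$ in $G_i^+$, choosing all sets to avoid $g$. The sets obtained from $G_i^+$ then lie in $K_i$, so sets from different sides are disjoint. If $D^*$ is heavy, the numbers $|K_i\cap D^*|$ are odd and one of them is at least 3. The corresponding link is heavy on that side. Every heavy link of $N$ thus receives a pair of sets from at least one side. Keeping one pair for each link gives (3).

In the second situation, apply induction to $K_i$ in $G_i^+$. The same argument works unless $|K_1\cap D^*|=|K_2\cap D^*|=2$. In that event, let $X_{D^*}$ consist of one edge from each of these two sets, and put $Z_{D^*}=K_1$. Every other $X_D$ is contained in $K_1$ or disjoint from it, so it meets $K_1$ evenly. For each $D\ne D^*$ with $|Z_D\cap X_{D^*}|$ odd, replace $Z_D$ by $Z_D\triangle K_1$. Now (3) holds.

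*Case 3: Neither case applies and $|E|\ge4$.* Then $G$ is simple and 3-connected. By Proposition 4, every heavy link is a star $D=\delta(\{b_D\})$. Distinct heavy links have distinct centers.

Fix an Euler tour of each component of $K$. For each heavy $D$, choose one passage of the tour through $b_D$, and let $X_D$ consist of its entering and leaving edge. Let $Z_D$ be the closed trail that starts with this leaving edge and ends at the next arrival at $b_D$. The tour passes through $b_D$ at least twice, so $Z_D$ contains exactly one edge of $X_D$. For $D'\ne D$, the two edges of $X_{D'}$ are consecutive at a node other than $b_D$. Hence $Z_D$ contains both or neither, and (3) holds. $\diamond$

**Proposition 6** *A network whose component graph is a tree is integer-exact. If it also satisfies (C2), it is exact.*

**Proof:** Let $T$ be admissible and let $z\in L(N,T)$ be rational. By (EJ), there are $T$-joins $J_1,\dots,J_q$ with

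$$\chi^{J_1}+\dots+\chi^{J_q}\le qz. \tag{4}$$

We seek such joins with the following property.

$(**)$ If one of the joins misses a link $D$, then none has more than two edges in $D$.

If $z$ is integer, its support contains a $T$-join. We can then take $q=1$, and $(**)$ is trivial.

For general $z$, assume (C2) and fix $q$. Among the families satisfying (4), first minimize $\sum_i|J_i|$. Subject to this, maximize the number of pairs $(i,D)$ with $J_i\cap D\ne\varnothing$. Suppose that $(**)$ fails, say $J_1\cap D_0=\varnothing$ and $|J_2\cap D_0|\ge4$.

Put $K=J_1\triangle J_2$. For every Eulerian $Z\subseteq K$, the sets $J_1'=J_1\triangle Z$ and $J_2'=J_2\triangle Z$ are $T$-joins with the same sum of incidence vectors as $J_1$ and $J_2$. Each edge of $K$ lies in exactly one of them. Neither contains a cycle, since deleting it would contradict the minimality of $\sum_i|J_i|$.

Call a link $D$ *critical* if $K\cap D$ has at least four edges and contains no cycle. Delete $D\setminus K$ for every critical $D$, and merge the parts across all other links. The resulting network contains $K$, its component graph is a tree, and its links are the sets $K\cap D$ for critical $D$. A cycle with more than two edges in such a link would have at least four. By (C2) it would lie in $K\cap D$, which is impossible. Proposition 5 therefore applies.

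Let $Z$ be the symmetric difference of the sets $Z_D$ over all critical $D$ with $|J_1\cap X_D|$ even. By (3), $|J_1'\cap X_D|$ is odd for every critical $D$. Since $X_D\subseteq K$ has even cardinality, $|J_2'\cap X_D|$ is odd as well.

Now consider any link $D$ with $|J_1\cap D|+|J_2\cap D|\ge4$. Both new joins meet $D$, for one of three reasons:

* $J_1\cap J_2$ meets $D$, and such an edge belongs to both new joins;
* $K\cap D$ contains a cycle, and neither new join contains all of it;
* $D$ is critical, and both new joins meet $X_D$.

On every other link the sum is 0 or 2. As $T$-joins meet links evenly, the exchange does not change the number of joins meeting such a link. The number of pairs $(i,D)$ thus increases at $D_0$ and decreases nowhere. This contradiction proves $(**)$.

Finally, put $r=z-\frac1q\sum_i\chi^{J_i}\ge0$, and let $q_D$ be the number of joins missing $D$. If $q_D>0$, then $(**)$ and $z(D)\ge2$ give

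$$r(D)\ge2-\frac{2(q-q_D)}{q}=\frac{2q_D}{q}.$$

Choose $i$ uniformly at random. For each link $D$ missed by $J_i$, add to $J_i$ two copies of an edge $e\in D$ chosen with probability $r_e/r(D)$. The result is a $T$-extension. The expected addition on $e\in D$ is zero if $q_D=0$, and otherwise it is $\frac{2q_D}{q}\cdot\frac{r_e}{r(D)}\le r_e$. Hence $z$ dominates a convex combination of $T$-extensions, and $z\in Q(N,T)$. $\diamond$

## 6 The Range of Validity of the Model

**Proposition 7** *(i) Let $G$ be the union of connected graphs $G_1,G_2$ sharing exactly one node, and let $N_1,N_2$ be the induced networks. If both are exact, so is $N$. The same holds for integer-exactness.*

*(ii) If $N$ satisfies (C1) and $G$ has no cut node, then $H$ is a tree or all parts are single nodes.*

**Proof:** (i) Let $w$ be the common node and let $T$ be admissible. Let $T_i$ consist of the nodes of $T$ in $G_i-w$, together with $w$ if their number is odd. Then $T_i$ is admissible for $N_i$.

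Every constraint of $L(N_i,T_i)$ can be written with a set $S$ avoiding $w$, and it is then a constraint of $L(N,T)$. So the restrictions of any $z\in L(N,T)$ lie in $L(N_1,T_1)$ and $L(N_2,T_2)$. A $T_1$-extension and a $T_2$-extension together form a $T$-extension. Hence $Q(N_1,T_1)\times Q(N_2,T_2)\subseteq Q(N,T)$, and both claims follow.

(ii) Suppose that $H$ has a block $\mathcal B$ with at least three nodes, and let $U$ be a part in $\mathcal B$. There are at least two links of $\mathcal B$ at $U$, and any two lie on a common cycle. By (C1), all their edges have the same end $p\in U$.

Let $W_U$ be the union of the parts reachable from $U$ in $H$ without using edges of $\mathcal B$. Every edge leaving $W_U$ is incident with $p$. Since $p$ is not a cut node, $W_U=\{p\}$. The sets $W_U$ cover $V$, so all parts are single nodes. $\diamond$

**Theorem 1** *Let $G$ be connected, and let $R$ form a connected subgraph or cover all nodes. The following statements are equivalent.*

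*(a) Model (1) is valid for all service assignments and all nonnegative costs.*

*(b) $P^{LP}=P^{tour}$ for all service assignments.*

*(c) $P^{LP}=P^{tour}$ for the single assignment $E^3=R$.*

*(d) Conditions (C1), (C2), and (C3) hold.*

**Proof:** Statement (b) implies (a) and (c). By Proposition 1, each of (a) and (c) implies that $N$ is exact, and exactness implies (b). By Proposition 3, exactness implies (d).

It remains to show that every network satisfying (C1)–(C3) is exact. We use induction on $|E|$. If $G$ has a cut node, decompose it as in Proposition 7(i). The links of each $N_i$ are links of $N$, and its component graph is a subgraph of $H$. The conditions are therefore inherited, and induction applies. If $G$ has no cut node, Proposition 7(ii) leaves two possibilities. If $H$ is a tree, apply Proposition 6. If all parts are single nodes, apply (FN). $\diamond$

Condition (C2) can already fail with two components. For instance, take $R=\{st,sa,bb'\}$ and $E^0=\{tb,ba,ab',b's\}$, and consider the cycle $s,t,b,a,b'$. For the all-integer model, (C2) is not needed and (C3) can be weakened. The following exchange argument is in the spirit of Monma *et al.* (1990).

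**Proposition 8** *If all parts are single nodes and $H$ has no $\Theta$ minor, then $N$ is integer-exact.*

**Proof:** Only $T=\varnothing$ is admissible, and the integer points of $L(N,\varnothing)$ are the 2-edge-connected spanning multi-subgraphs. Given costs $c\ge0$, choose a cheapest one, $M$. Break ties first by the fewest edges counted with multiplicity, and then by the fewest distinct edges. It suffices to show that all degrees of $M$ are even.

Otherwise, some block of $M$ is not a cycle, so $M$ contains three internally disjoint paths with common ends. Let $P$ be one of them and let $e\in P$. Since $M-e$ is not 2-edge-connected, $e$ belongs to a two-edge cut of $M$. The other edge of any such cut lies on every cycle through $e$, and hence on $P$. So $P$ has at least two edges.

Suppose that $P$ has exactly two edges $e,f$, which then form a cut. Neither component of $M-e-f$ has a bridge. Indeed, a bridge would form a two-edge cut of $M$ with $e$, and would therefore lie on $P$. Replace the more expensive of $e$ and $f$ by a second copy of the other. This preserves 2-edge-connectivity and the number of edges, does not increase the cost, and reduces the number of distinct edges. This contradicts the choice of $M$.

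All three paths thus have length at least three, and $H$ has a $\Theta$ minor, a contradiction. $\diamond$

**Theorem 2** *Under the assumptions of Theorem 1, the following statements are equivalent.*

*(a) The all-integer model is valid for all service assignments and all nonnegative costs.*

*(b) $P^I=P^{tour}$ for all service assignments.*

*(c) Condition (C1) holds and $H$ has no $\Theta$ minor.*

**Proof:** By Proposition 1, both (a) and (b) are equivalent to integer-exactness, which implies (c) by Proposition 3. Conversely, (c) is inherited when $G$ is decomposed at a cut node. Proposition 7 reduces the claim to the cases settled in Propositions 6 and 8. $\diamond$

In particular, the all-integer model is valid whenever $H$ is a tree, and hence for at most two components. The hexagon of Section 2 shows that it can fail for three.

## 7 Facets and Algorithmic Consequences

**Corollary 1** *For every UCPPZ instance, $P^{LP}=P^I=P^{tour}$. This polyhedron has dimension $|E|+|E^3|$. Its facets are given exactly by*

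* *$y_e\ge0$ and $y_e\le1$ for $e\in E^3$;*
* *$x_e\ge d_e+y_e$ for each edge $e$ that is not a bridge belonging to $E^1\cup E^3$;*
* *the inequalities (1b) for which $G[S]$ and $G[V\setminus S]$ are both connected.*

**Proof:** With one part, (C1)–(C3) are vacuous, and Theorem 1 gives the equalities. We continue in the coordinates $(z,y)$.

Every binary $y$ can be completed to a tour by a suitable join, and every $z_e$ can be increased by 2. So the polyhedron is full-dimensional, and the faces $y_e=0$ and $y_e=1$ are facets.

If $e$ is not a bridge, or is a bridge with $d_e$ even, the join can be chosen to avoid $e$ for every $y$. Then $z_e=0$ defines a facet. For a bridge $e\in E^1\cup E^3$, inequality (2) reads $z_e+y_e\ge1$, which together with $y_e\le1$ makes $z_e\ge0$ redundant.

Now consider (2) with both shores connected. Set any one of the variables $z_e$, $y_e$, $1-y_e$ occurring in (2) to 1 and the others to 0. Choose binary values of $y$ outside $\delta(S)$ arbitrarily. Then $x(\delta(S))$ is even, so joins inside the two shores complete this choice to a tour. Each $z_e$ outside $\delta(S)$ can again be increased by 2. These tours affinely span the hyperplane of (2), which therefore defines a facet.

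If a shore is disconnected, then $\delta(S)$ is a disjoint union of at least two minimal cuts $\delta(S_i)$. For one of them, $d(S_i)+|F\cap\delta(S_i)|$ is odd. Inequality (2) for $(S,F)$ is the sum of the inequality for $(S_i,F\cap\delta(S_i))$ and at least one bound, so it defines no facet. $\diamond$

**Corollary 2** *Under the assumptions of Theorem 1, conditions (C1)–(C3) can be tested in polynomial time. If they hold, an optimal tour can be found in polynomial time from the LP-relaxation of (1), without branching and for any number of components.*

**Proof:** Condition (C1) is read off the blocks of $H$. Condition (C2) fails exactly when some cycle passes through four edges of one link and a fifth edge outside it. For each choice of five edges, this amounts to a bounded number of disjoint paths problems with boundedly many terminals. These problems, and the three minor tests in (C3), are solvable in polynomial time (Robertson and Seymour, 1995).

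Inequalities (1b) can be separated in polynomial time by the adaptation of the procedure of Letchford *et al.* (2004) in Irnich (2008, Section 6). Inequalities (1d) are separated by a minimum cut computation after shrinking the parts. The ellipsoid method therefore finds an optimal vertex of $P^{LP}$ in polynomial time (Grötschel *et al.*, 1981). By Theorem 1, this vertex is a tour. $\diamond$

## 8 Conclusions

The generalized blossom model describes the convex hull of the tours for every UCPPZ instance. For rural instances in which the required edges cover all nodes, it does so for all service assignments exactly under (C1)–(C3). If one of these conditions fails, even the mixed-integer model has the wrong optimal value for suitable service types and costs. Integer traversal variables restore validity for all service types and costs precisely in the cases of Theorem 2. Elsewhere, a branch-and-cut code must also check the parity of the node degrees.

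Two questions remain open. A fixed service assignment with $E^3\ne R$ may have an exact relaxation although the conditions fail, and we have not classified such assignments. We have also not treated rural instances that retain nodes not incident with any required edge.

## References

Barahona, F. and Grötschel, M. (1986). On the cycle polytope of a binary matroid. *Journal of Combinatorial Theory, Series B*, **40**, 40–62.

Conforti, M., Fiorini, S., and Pashkovich, K. (2016). Cut dominants and forbidden minors. *SIAM Journal on Discrete Mathematics*, **30**, 1571–1589. Theorem numbers refer to arXiv:1502.07714.

Corberán, A., Plana, I., Sanchis, J., and Segura, P. (2024). Theoretical and computational analysis of a new formulation for the Rural Postman Problem and the General Routing Problem. *Computers & Operations Research*, **162**, 106482.

Corberán, A. and Sanchis, J. (1994). A polyhedral approach to the rural postman problem. *European Journal of Operational Research*, **79**, 95–114.

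Edmonds, J. and Johnson, E. (1973). Matching, Euler tours and the Chinese postman. *Mathematical Programming*, **5**, 88–124.

Fonlupt, J. and Naddef, D. (1992). The traveling salesman problem in graphs with some excluded minors. *Mathematical Programming*, **53**, 147–172.

Ghiani, G. and Laporte, G. (2000). A branch-and-cut algorithm for the undirected rural postman problem. *Mathematical Programming*, **87**, 467–481.

Grötschel, M., Lovász, L., and Schrijver, A. (1981). The ellipsoid method and its consequences in combinatorial optimization. *Combinatorica*, **1**, 169–197.

Irnich, S. (2008). Undirected postman problems with zigzagging option: A cutting-plane approach. *Computers & Operations Research*, **35**, 3998–4009.

Letchford, A., Reinelt, G., and Theis, D. (2004). A faster exact separation algorithm for blossom inequalities. In *Integer Programming and Combinatorial Optimization*, Lecture Notes in Computer Science 3064. Springer, Berlin.

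Monma, C., Munson, B., and Pulleyblank, W. (1990). Minimum-weight two-connected spanning networks. *Mathematical Programming*, **46**, 153–171.

Oxley, J. (1984). On the intersections of circuits and cocircuits in matroids. *Combinatorica*, **4**, 187–195.

Robertson, N. and Seymour, P. (1995). Graph minors XIII. The disjoint paths problem. *Journal of Combinatorial Theory, Series B*, **63**, 65–110.

Schrijver, A. (2003). *Combinatorial Optimization. Polyhedra and Efficiency.* Springer, Berlin.

Theis, D. (2005). *Polyhedra and Algorithms for the General Routing Problem.* Dissertation, Universität Heidelberg.
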